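# On the Convergence of Mismatched State Evolution in Large MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state evolution (SE) of approximate message passing with a mismatched prior, as used for data detection in large multiple-input multiple-output (MIMO) systems. The usual convergence argument needs the mean-squared error (MSE) of the denoiser to grow with the noise variance, and mismatch can destroy this property. For i.i.d. Gaussian channels and real or complex symbols, we prove that the SE nevertheless has a limit, possibly infinite, for all fixed or MSE-tuned denoisers of uniformly linear growth. In every real dimension of three or more, some Lipschitz denoiser makes it oscillate. For channels with any block variance profile, we prove that the standard potential decreases along the SE for every real or complex mismatched prior with finite first moment, with fixed or tuned variance parameter. With positive noise, bounded trajectories therefore approach the set of fixed points. They converge to a single one if the parameter is fixed, if both priors are bounded and the parameter is tuned over a compact subinterval of $(0,\infty)$, or for almost all noise variances. The main tool is a new inequality: dividing the noise variance by $u\ge1$ multiplies the MSE of a monotone denoiser on $\mathbb R$ or $\mathbb C$ by at most $1+0.9\log u$. Finally, we disprove the claim that iteration-wise tuning is always optimal, and we prove it for the hypercube prior.

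## I. Introduction

A MIMO receiver with $M_R$ antennas must estimate $\mathbf s_0$ from $\mathbf y=\mathbf H\mathbf s_0+\mathbf n$, where $\mathbf s_0$ is sent by $M_T=\beta M_R$ antennas and the noise has variance $N_0$. The M-LAMA detector of Jeon, Maleki, and Studer [1], [2] runs approximate message passing (AMP) with a deliberately mismatched prior. In every iteration it tunes a variance parameter $\tau$ to minimize the MSE $\Psi$ of its denoiser. In the large-system limit, the decoupled noise variance $x_t$ then follows
$$\text{(SE)}\qquad x_{t+1}=N_0+\beta\min_\tau\Psi(x_t,\tau).$$
The recovery thresholds and limiting error rates of such detectors are read off from the fixed points of (SE).

With the true prior, this is justified because the MSE is nondecreasing in $x$, so that (SE) preserves order. With a mismatched prior, more noise can give a *smaller* MSE, even after tuning. The recursion is then a non-monotone map, and such maps can cycle. Does the mismatched SE converge at all, and is the tuning stage still the right thing to do?

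### A. Contributions

We show that the answer depends on the real dimension $d$ of a symbol. For $d\le2$ and i.i.d. channels, the SE has a limit for all fixed or tuned denoisers of uniformly linear growth (Theorem 4).

For channels with a variance profile, such as distributed arrays and spatially coupled systems, the SE is multidimensional. We prove that its potential is a Lyapunov function if $d\le2$ and the denoisers are monotone operators, as posterior means are (Theorem 5). With positive noise and correctly centered priors, this bounds the total movement of the tuned SE independently of the prior (Corollary 6).

We then construct oscillations for every $d\ge3$, for M-LAMA itself when $d$ is large, and for $d=1$ when tuning is replaced by the rule $\tau=x_t$ (Theorem 7). Finally, for i.i.d. channels, we show that iteration-wise tuning can be suboptimal, that it loses at most a factor $2d$ in $\beta$ for monotone denoisers, and that it is optimal for the hypercube prior (Theorem 8).

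### B. Relevant prior art

Convergence of (SE) for general priors is asserted without proof in Section II-E of [1] and [2]. Theorem 3 of both papers asserts that iteration-wise tuning is optimal, with a reference to the argument for soft thresholding in [3]. Monotonicity of the matched MSE is classical [4]. The potential that we use comes from the analysis of spatial coupling [5]–[7], where the recursions preserve order.

The closest general convergence guarantee that we know is due to Liu, Huang, and Kurkoski [8], who force the SE to converge by adding long memory to the algorithm. Takeuchi [9] uses memory to prove convergence of Bayes-optimal orthogonal AMP. Our results concern the unmodified recursion. The excess MSE caused by mismatch is studied in [10].

Three of our steps use known ideas. For continuous interval maps, the absence of two-cycles implies convergence [12]; we give a direct argument in our case. The descent computation is an instance of relative smoothness [13]. The passage from descent to a single limit follows [14].

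All our results concern the SE, that is, the error statistics. The AMP iterates themselves can remain unstable while their statistics converge [11].

### C. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Z\sim\mathcal N(0,\mathbf I_d)$ is independent of the symbol. We write $D(\rho)=\rho-1-\log\rho\ge0$ and $\kappa=0.9$. Variances are counted per real dimension.

## II. Mismatched State Evolution

### A. The M-LAMA algorithm

The transmit vector consists of i.i.d. symbols $S\in\mathbb R^d$. We assume that $S$ is not constant and has a finite second moment, and we set $v=\mathbb E\|S-\mathbb ES\|^2/d$. Real systems have $d=1$ and complex systems have $d=2$. QAM with the same prior on both axes reduces to $d=1$ [1, Lem. 4]. Larger $d$ arises when several entries are denoised jointly.

Given a denoiser $\mathsf F_t$, which acts symbol by symbol, AMP computes
$$\mathbf s^{t+1}=\mathsf F_t(\mathbf s^t+\mathbf H^{\mathrm H}\mathbf r^t),\qquad \mathbf r^{t+1}=\mathbf y-\mathbf H\mathbf s^{t+1}+\beta b_t\mathbf r^t,$$
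where $b_t$ is the average divergence of $\mathsf F_t$ per real dimension. Let $\mathbf H$ be i.i.d. Gaussian with entry variance $1/M_R$, and let the denoisers be Lipschitz. In the large-system limit, the input of $\mathsf F_t$ then behaves as $S+\sqrt{x_t}Z$ [15]–[17], where $x_1=N_0+\beta v$ and
$$x_{t+1}=N_0+\beta\Psi_{\mathsf F_t}(x_t),\qquad \Psi_{\mathsf F}(x)=\tfrac1d\,\mathbb E\|\mathsf F(S+\sqrt xZ)-S\|^2. \tag{1}$$
Our proofs use only such recursions. M-LAMA takes the posterior mean under a mismatched prior $\tilde p$,
$$\mathsf F(y,\tau)=\frac{\int u\,e^{-\|y-u\|^2/(2\tau)}\,\tilde p(\mathrm du)}{\int e^{-\|y-u\|^2/(2\tau)}\,\tilde p(\mathrm du)}, \tag{2}$$
whose MSE we denote by $\Psi(x,\tau)$. We let $\mathsf F(y,0)$ be a nearest point of the support of $\tilde p$, and $\mathsf F(y,\infty)$ the mean of $\tilde p$.

### B. Families of denoisers

**Definition 1.** A family $\mathcal F$ of Borel maps $\mathbb R^d\to\mathbb R^d$ is *admissible* if its members satisfy $\|\mathsf F(y)\|\le C(1+\|y\|)$ with a common $C$, and if $\Psi_\star(x)=\min_{\mathsf F\in\mathcal F}\Psi_{\mathsf F}(x)$ is attained for all $x>0$. It is *monotone* if each member satisfies $\langle\mathsf F(y)-\mathsf F(y'),y-y'\rangle\ge0$ for all $y,y'$.

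Iteration-wise tuning over $\mathcal F$ gives
$$x_{t+1}=N_0+\beta\Psi_\star(x_t). \tag{3}$$
A fixed denoiser is a family with one member.

**Lemma 1.** *If $\tilde p$ has a finite first moment and $\mathcal T\subseteq[0,\infty]$ is nonempty and closed, then $\{\mathsf F(\cdot,\tau):\tau\in\mathcal T\}$ is admissible and monotone.*

*Proof.* The weight in (2) decreases with $\|u-y\|$. Chebyshev's association inequality thus gives $\|\mathsf F(y,\tau)-y\|\le\int\|u-y\|\,\tilde p(\mathrm du)$, which is the growth bound. For almost every $y$, the nearest point is unique and $\mathsf F(y,\cdot)$ is continuous on $[0,\infty]$. By dominated convergence, the minimum is attained. For $0<\tau<\infty$, the Jacobian of (2) is the posterior covariance divided by $\tau$, so $\mathsf F(\cdot,\tau)$ is monotone. Nearest-point maps and constants are monotone as well. ∎

### C. How much can noise help?

The first bound needs no structure.

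**Lemma 2.** *For an admissible family, $\Psi_\star$ is positive and locally Lipschitz on $(0,\infty)$, and $x^{d/2}\Psi_\star(x)$ is strictly increasing.*

*Proof.* Let $h_{\mathsf F}(w)=\mathbb E\|\mathsf F(S+w)-S\|^2/d$. Then
$$x^{d/2}\Psi_{\mathsf F}(x)=(2\pi)^{-d/2}\int h_{\mathsf F}(w)\,e^{-\|w\|^2/(2x)}\,\mathrm dw. \tag{4}$$
Since $S$ is not constant, $\Psi_{\mathsf F}>0$, and so (4) is strictly increasing in $x$. For $a<b$ and $\mathsf F$ optimal at $b$, we get $a^{d/2}\Psi_\star(a)\le a^{d/2}\Psi_{\mathsf F}(a)<b^{d/2}\Psi_\star(b)$. Finally, $h_{\mathsf F}(w)\le C'(1+\|w\|^2)$ uniformly in $\mathsf F$, so the $\Psi_{\mathsf F}$ are uniformly locally Lipschitz. ∎

For monotone denoisers, much more is true. The proof is in Appendix A.

**Lemma 3.** *Let $\mathsf F$ belong to an admissible monotone family, and let $x>0$ and $u\ge1$. Then*
$$\Psi_{\mathsf F}(x/u)\le 2d\,\Psi_{\mathsf F}(x). \tag{5}$$
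*If $d\le2$, then also*
$$\Psi_{\mathsf F}(x/u)\le(1+\kappa\log u)\,\Psi_{\mathsf F}(x). \tag{6}$$

Both bounds pass to $\Psi_\star$ by choosing $\mathsf F$ optimal at $x$. Neither depends on the true prior.

## III. Convergence Analysis

### A. I.i.d. channels

**Theorem 4.** *Let $d\le2$, $N_0\ge0$, $\beta>0$, and let $\mathcal F$ be admissible. For every $x_1>0$, the recursion (3) satisfies the following.*

1. *If $x_{t+1}>x_t$, then all later iterates are larger than $x_t$. If $x_{t+1}<x_t$, then all later iterates are smaller than $x_t$.*
2. *The sequence $x_t$ converges in $[0,\infty]$. A limit in $(0,\infty)$ is a fixed point of (3).*

The proof is in Appendix B. The limit is positive if $N_0>0$, and it is finite if $\mathcal F$ contains a bounded denoiser. By Lemma 1, the SE of real or complex M-LAMA with $\mathcal T=[0,\infty]$ therefore has a finite limit for every mismatched prior with finite first moment. The theorem also covers approximations of (2) that are not posterior means of any prior.

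### B. Channels with a variance profile

Now split the receive antennas into groups $r=1,\dots,R$ of sizes $\alpha_rn$, and the transmit antennas into finitely many groups $c$ of sizes $\beta_cn$. The entries in block $(r,c)$ of $\mathbf H$ have variance $W_{rc}/n\ge0$, and no column of $W$ vanishes. Receive group $r$ has noise variance $N_r\ge0$. Each transmit group has its own true prior, with variance $v_c$, and its own family $\mathcal F_c$, with tuned MSE $\Psi_{\star,c}$.

When AMP weights its residuals by their inverse variances $1/\phi_r$, the SE takes the form [6], [18]
$$\phi_r^{t+1}=N_r+\sum_c\beta_cW_{rc}\,M_c\big(\gamma_c(\phi^t)\big),\qquad \gamma_c(\phi)=\sum_r\frac{\alpha_rW_{rc}}{\phi_r}, \tag{7}$$
where $M_c(\gamma)=\Psi_{\star,c}(1/\gamma)$. The standard initialization is $\phi_r^1=N_r+\sum_c\beta_cW_{rc}v_c$. We discard receive groups that see neither signal nor noise, so all iterates are positive.

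The one-dimensional argument behind Theorem 4 does not apply to (7). We use instead the potential
$$V(\phi)=\sum_r\alpha_r\Big(\log\phi_r+\frac{N_r}{\phi_r}\Big)+\sum_c\beta_c\int_1^{\gamma_c(\phi)}M_c(\gamma)\,\mathrm d\gamma. \tag{8}$$

**Theorem 5.** *Let $d\le2$, and let every $\mathcal F_c$ be admissible and monotone. From any positive initialization, (7) satisfies*
$$V(\phi^{t+1})\le V(\phi^t)-\frac1{10}\sum_r\alpha_r\,D\big(\phi_r^{t+1}/\phi_r^t\big). \tag{9}$$
*Suppose further that all $N_r>0$ and that the trajectory is bounded. Then $\sum_t\|\phi^{t+1}-\phi^t\|^2<\infty$, and every limit point is a fixed point of (7). The trajectory converges to a single fixed point in each of the following cases.*

1. *Every transmit group either uses a fixed denoiser, or has bounded true and mismatched priors and tunes (2) over a compact interval in $(0,\infty)$.*
2. *The vector $(N_r)$ lies outside a Lebesgue-null set, which depends on the other parameters of (7).*

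The proof is in Appendix C. The trajectory is bounded whenever each $\mathcal F_c$ contains a bounded denoiser. We do not know whether the limit is a single point outside cases 1 and 2, or whether monotonicity of the denoisers can be dropped.

Inequality (9) also limits how long the SE can keep moving.

**Corollary 6.** *Let $d\le2$ and all $N_r>0$. Suppose every group tunes (2) over $[0,\infty]$, using a mismatched prior that has the same mean as its true prior. With the standard initialization,*
$$\sum_{t\ge1}\sum_r\alpha_r\,D\big(\phi_r^{t+1}/\phi_r^t\big)\le10\sum_r\alpha_r\log\big(\phi_r^1/N_r\big).$$

*Proof.* The choice $\tau=\infty$ gives $M_c\le v_c$. We may therefore start the integrals in (8) at zero, which changes $V$ by a constant. Then $V\ge\sum_r\alpha_r(\log N_r+1)$ everywhere. Moreover, $\sum_c\beta_cv_c\gamma_c(\phi^1)=\sum_r\alpha_r(1-N_r/\phi_r^1)$, so $V(\phi^1)\le\sum_r\alpha_r(\log\phi_r^1+1)$. Summing (9) proves the claim. ∎

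The ratio $\phi_r^1/N_r$ is one plus the receive signal-to-noise ratio of group $r$. The bound involves no other property of either prior.

### C. When the state evolution oscillates

The next result, proved in Appendix D, shows that both the dimension and the tuning rule matter.

**Theorem 7.** *Let $S$ be uniform on $\{\pm1\}^d$. In each of the following cases, the recursion (1) started at $x_1=N_0+\beta$ alternates forever between two disjoint closed intervals.*

1. *For every $d\ge3$: a suitable fixed bounded Lipschitz denoiser, with suitable $N_0,\beta>0$.*
2. *For all sufficiently large $d$, $\beta=1$, and $N_0\le1/2$: M-LAMA tuned over $[0,\infty]$, with a suitable finitely supported prior.*
3. *For $d=1$, any $N_0$, and sufficiently large $\beta$: the denoiser (2) with a suitable three-point prior and $\tau^t=x_t$.*

Case 1 shows that the condition $d\le2$ in Theorem 4 is sharp. We have not determined the smallest $d$ for case 2. In case 3, the detector uses the true decoupled variance, as it would with the true prior. Tuning the same prior restores convergence by Theorem 4.

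## IV. Optimality of the Tuning Stage

We return to i.i.d. channels. A *schedule* is any sequence $\mathsf F_1,\mathsf F_2,\ldots\in\mathcal F$ used in (1). Iteration-wise tuning is *optimal at horizon $t$* if no schedule gives a smaller $x_{t+1}$. The following result is proved in Appendix E.

**Theorem 8.**

1. *Let $S$ be uniform on $\{\pm1\}$, let $\tilde p\propto\delta_0+\frac1{100}(\delta_3+\delta_{-3})$, and let $\mathcal T=[0,\infty]$. There is $x_0>0$ such that $\Psi_\star$ is strictly decreasing on $(0,x_0]$. If $N_0+\beta<x_0$, iteration-wise tuning is not optimal at any horizon $t\ge2$.*
2. *For an admissible monotone family in any dimension $d$, iteration-wise tuning at system ratio $\beta/(2d)$ gives, at every iteration, a variance no larger than that of any schedule at system ratio $\beta$.*
3. *Let $d=1$ and let $\tilde p$ be uniform on $[-B,B]$. For every true prior and every $\tau$, the MSE $\Psi(x,\tau)$ is nondecreasing in $x$. Hence iteration-wise tuning is optimal at every horizon.*

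Part 1 also applies to QPSK with the product prior, and it contradicts Theorem 3 of [1] and [2] as stated. The gain in this example is small. It is obtained by switching the denoiser off in the penultimate iteration. Part 3 shows that the claim is correct for the hypercube prior used in those papers.

## Appendix A: Proof of Lemma 3

It suffices to prove both bounds conditionally on $S=s$. The error map $e(w)=\mathsf F(s+w)-s$ is monotone. Let $A(r)$ be the average of $\|e\|^2$ over the sphere of radius $r$ about the origin.

**Comparison of spheres.** We claim that
$$A(r)\le2d\,A(r')\qquad\text{for }0<r<r'. \tag{10}$$
Let $w$ be uniform on the sphere of radius $r$, and let $\theta$ be an independent uniform unit vector. Let $w'$ be the point at which the ray from $w$ in direction $\theta$ meets the sphere of radius $r'$. By orthogonal invariance, $w'$ is uniform on that sphere. Monotonicity gives
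$$\langle e(w),\theta\rangle\le\langle e(w'),\theta\rangle\le\|e(w')\|.$$
For a fixed vector $a$, the squared positive part of $\langle a,\theta\rangle$ has mean $\|a\|^2/(2d)$. Squaring positive parts and averaging thus proves (10). Conditioning on $\|Z\|$ proves (5).

**The logarithmic bound.** The case $d=1$ follows from $d=2$ by using the monotone map $(w_1,w_2)\mapsto(e(w_1),0)$. Let $d=2$ and $\ell=\log u>0$. Put $a(\rho)=A(\sqrt{2x\rho})$. Since $\|Z\|^2/2$ is a standard exponential variable, (6) is equivalent to
$$\int_0^\infty a(\rho)\,\omega(\rho)\,\mathrm d\rho\ge0,\qquad \omega(\rho)=(1+\kappa\ell)e^{-\rho}-ue^{-u\rho}.$$
As $1+\kappa\ell<u$, there is $\rho_0>0$ such that $\omega$ is negative before $\rho_0$ and positive after it. Let $J=-\int_0^{\rho_0}\omega$. Then $\int_{\rho_0}^\infty\omega=J+\kappa\ell$.

Let $a_0=\sup_{0<\rho<\rho_0}a(\rho)$. By (10), $a(\rho)\ge a_0/4$ for $\rho>\rho_0$. Therefore
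$$\int_0^\infty a\,\omega\ge-a_0J+\frac{a_0}4(J+\kappa\ell)=\frac{a_0}4(\kappa\ell-3J).$$
It remains to show that $J\le0.3\,\ell$. With $\zeta(z)=ze^{-z}\le\min\{z,1/e\}$, we have
$$J=\int_0^\ell\zeta(\rho_0e^{j})\,\mathrm dj-\kappa\ell(1-e^{-\rho_0}),$$
and the integral equals $e^{-\rho_0}-e^{-u\rho_0}\le1$.

If $\rho_0\ge0.08$, then $J/\ell\le1/e-0.9(1-e^{-0.08})<0.299$. If $\rho_0<0.08$, there are three ranges.

- For $\ell\le1$, we have $J\le0.08\,e\,\ell<0.22\,\ell$.
- For $1\le\ell\le10/3$, we have $J\le0.08(e-1)+(\ell-1)/e<0.368\,\ell-0.23<0.3\,\ell$.
- For $\ell\ge10/3$, we have $J\le1\le0.3\,\ell$. ∎

## Appendix B: Proof of Theorem 4

By Lemma 2 and $d\le2$, the function $g(x)=x\,(N_0+\beta\Psi_\star(x))$ is continuous and strictly increasing. The recursion reads $x_tx_{t+1}=g(x_t)$, and all iterates are positive. If two consecutive iterates agree, the sequence is constant from then on. Call an index $t$ *rising* if $x_{t+1}>x_t$ and *falling* if $x_{t+1}<x_t$.

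We show by induction on $j$ that $x_j>x_i$ for every rising $i<j$. The step from $j$ to $j+1$ is immediate if $j$ is rising. Otherwise, let $i$ be the last rising index before $j$, if there is one. Then $x_i<x_j\le x_{i+1}$, and so
$$x_jx_{j+1}=g(x_j)>g(x_i)=x_ix_{i+1}\ge x_ix_j.$$
Hence $x_{j+1}>x_i$. By the induction hypothesis, $x_i$ exceeds the values at all earlier rising indices, which completes the step. Reversing the inequalities proves the claim for falling indices.

If one type of index occurs only finitely often, the sequence is eventually monotone. Otherwise, by part 1, the values at rising indices increase to some $a$, the values at falling indices decrease to some $b$, and $0<a\le b<\infty$. A rising index is followed by a falling one infinitely often, which gives $g(a)=ab$. The reverse transition gives $g(b)=ba$. Thus $a=b$. Continuity of $\Psi_\star$ shows that a limit in $(0,\infty)$ is a fixed point. ∎

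## Appendix C: Proof of Theorem 5

**Descent.** Let $M$ be any of the $M_c$. By (6), $M(u\gamma)\le(1+\kappa\log u)M(\gamma)$ for $u\ge1$. For $u\le1$, the same bound gives
$$M(u\gamma)\ge\frac{M(\gamma)}{1-\kappa\log u}\ge(1+\kappa\log u)M(\gamma).$$
Integrating, we obtain for every $z>0$
$$\int_\gamma^{z\gamma}M\le\gamma M(\gamma)\,k(z), \tag{11}$$
where $k(z)=z-1+\kappa h(z)$ and $h(z)=z\log z-z+1\ge0$.

Write $\phi=\phi^t$, $\phi'=\phi^{t+1}$, and $z_r=\phi_r/\phi_r'$. Let $\gamma_c=\gamma_c(\phi)$ and $\gamma_c'=\gamma_c(\phi')$. The ratio $\gamma_c'/\gamma_c$ is the average of the $z_r$ with weights $\alpha_rW_{rc}/(\phi_r\gamma_c)$. Since $k$ is convex, (11), Jensen's inequality, and (7) give
$$\sum_c\beta_c\int_{\gamma_c}^{\gamma_c'}M_c\le\sum_{r,c}\beta_cM_c(\gamma_c)\frac{\alpha_rW_{rc}}{\phi_r}\,k(z_r)=\sum_r\alpha_r\frac{\phi_r'-N_r}{\phi_r}\,k(z_r).$$
The first sum in (8) changes by $\sum_r\alpha_r\big(-\log z_r+N_r(z_r-1)/\phi_r\big)$. Adding the two contributions yields
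$$V(\phi')-V(\phi)\le\sum_r\alpha_r\Big(\frac{k(z_r)}{z_r}-\log z_r-\kappa\frac{N_r}{\phi_r}h(z_r)\Big).$$
We drop the last term and use the identity $k(z)/z-\log z=-(1-\kappa)D(1/z)$. This proves (9).

**Limit points.** Under the further assumptions, the trajectory lies in a compact subset of $(0,\infty)^R$. Put $\Delta_t=\phi^{t+1}-\phi^t$ and $V_t=V(\phi^t)$. The function $V$ is continuously differentiable, and $\partial_rV(\phi^t)=-\alpha_r\Delta_{t,r}/(\phi_r^t)^2$. Together with (9), this gives constants $c_1,c_2>0$ with
$$V_t-V_{t+1}\ge c_1\|\Delta_t\|^2,\qquad\|\nabla V(\phi^t)\|\le c_2\|\Delta_t\|. \tag{12}$$
Hence $\sum_t\|\Delta_t\|^2<\infty$. By continuity, every limit point is a fixed point. The set of limit points is connected, because the sequence is bounded and $\Delta_t\to0$.

**Case 2.** The fixed points are the solutions of $G(\phi)=(N_r)$, where
$$G_r(\phi)=\phi_r-\sum_c\beta_cW_{rc}M_c(\gamma_c(\phi)).$$
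This map is locally Lipschitz by Lemma 2. For compact $K\subset(0,\infty)^R$, the area formula gives
$$\int\#\big(K\cap G^{-1}(N)\big)\,\mathrm dN=\int_K|\det\nabla G|<\infty.$$
For almost every $N$, the fixed points are therefore countable. A nonempty connected countable subset of $\mathbb R^R$ is a single point.

**Case 1.** We use the following standard facts about globally subanalytic functions [19]. The class contains analytic functions restricted to compact boxes, and it is closed under sums, composition, and minimization over a compact interval. A continuous member $f$ of one variable is, on each side of any point $\gamma_0$, locally an analytic function of $|\gamma-\gamma_0|^{1/m}$ for some integer $m$. A primitive of $f$ then has the same form, so it is subanalytic near $\gamma_0$.

For a fixed denoiser, $M_c$ is analytic by (4). For a tuned group, put $\lambda=1/\tau$ and $\eta=\lambda y$. Then (2) becomes
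$$\frac{\int u\,e^{\langle\eta,u\rangle-\lambda\|u\|^2/2}\,\tilde p(\mathrm du)}{\int e^{\langle\eta,u\rangle-\lambda\|u\|^2/2}\,\tilde p(\mathrm du)}.$$
Suppose $\tilde p$ is supported in a ball of radius $B$ about the origin. If $|\operatorname{Im}\lambda|B^2/2<\pi/3$, the real part of the denominator is at least half the integral of the modulus of its integrand. The ratio is thus holomorphic in $\lambda$ and bounded by $2B$, uniformly in real $\eta$. Given $S$, the variable $\eta$ has law $\mathcal N(\lambda S,\lambda^2\gamma^{-1}\mathbf I_d)$. As $S$ is bounded, integration against this density shows that $\Psi(1/\gamma,1/\lambda)$ is analytic on $(0,\infty)^2$. Hence $M_c$ is globally subanalytic on compact intervals.

It follows that $V$ is subanalytic near any limit point $\phi^*$. The Łojasiewicz inequality for continuous subanalytic functions [20, Thm. 3.1] gives $\vartheta\in(0,1)$ and a ball about $\phi^*$ on which
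$$|V-V^*|^\vartheta\le C\|\nabla V\|,\qquad V^*=V(\phi^*)=\lim_tV_t.$$
If $V_t=V^*$ for some $t$, the trajectory is constant from then on by (12). Otherwise, concavity and (12) show that, whenever $\phi^t$ lies in the ball,
$$(V_t-V^*)^{1-\vartheta}-(V_{t+1}-V^*)^{1-\vartheta}\ge(1-\vartheta)\frac{V_t-V_{t+1}}{(V_t-V^*)^{\vartheta}}\ge c_3\|\Delta_t\|$$
with $c_3>0$. Start summing at a time when $\phi^t$ is close enough to $\phi^*$. The trajectory then never leaves the ball and has finite length, so it converges. ∎

## Appendix D: Proof of Theorem 7

**Case 1.** Let $N_0=\beta$ and $\xi_t=x_t/\beta$, so that $\xi_1=2$ and $\xi_{t+1}=1+\Psi_{\mathsf F}(\beta\xi_t)$. Let $P(y)$ clip each coordinate of $2y$ to $[-1,1]$. For a compactly supported Lipschitz function $b$ and a unit vector $e_1$, define
$$\mathsf F(y)=P(y)+\sqrt d\,e_1\sum_{s\in\{\pm1\}^d}b\big((y-s)/\sqrt\beta\big).$$
As $\beta\to0$, we have $\Psi_{\mathsf F}(\beta\xi)\to\mathbb E\,b(\sqrt\xi Z)^2$, locally uniformly in $\xi>0$.

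Fix a large $K$. Choose $b$ with $\int b^2=(2\pi)^{d/2}K$ and small support, and then choose $\beta$ small. The update of $\xi$ is then within $1/4$ of $1+K\xi^{-d/2}$ on $[1,K+2]$, and it is never below $1$. It maps $[1,2]$ into $[2^{-d/2}K,K+2]$. On the latter interval it is at most $5/4+2^{d^2/4}K^{1-d/2}$. Since $d>2$, this is below $2$ for large $K$.

**Case 2.** Let $\mathbf 1$ be the all-ones vector, and take
$$\tilde p\propto e^{-0.0904\,d/2}\,\delta_{3\cdot\mathbf 1}+e^{0.3006\,d/2}\,\delta_{20\cdot\mathbf 1}+\mathrm{Unif}\{\pm10\}^d.$$
Let $\bar y$ be the average coordinate of $y$. The posterior masses of the three components are proportional to $e^{d\Sigma_j/(2\tau)}$, where
$$\Sigma_1=6\bar y-9-0.0904\,\tau,\qquad\Sigma_2=40\bar y-400+0.3006\,\tau,$$
$$\Sigma_3=-100+\frac{2\tau}d\sum_i\log\cosh(10y_i/\tau).$$
All limits below are for $d\to\infty$ and are uniform in $x$ on the stated range.

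First let $x\le3/2$. With probability tending to one, $|\bar y|\le10^{-3}$ and $\|y\|^2/d\le2.6$. On this event,
$$\Sigma_3\le-100+\min\{260/\tau,\;20\sqrt{2.6}\}.$$
The function $\Sigma_1-\Sigma_3$ is concave in $\tau$, and it exceeds $0.3$ at $\tau=0$ and at $\tau=1000$. For $\tau\ge1000$, we have $\Sigma_2-\Sigma_3\ge0.3+0.3006(\tau-1000)$. Thus $\max\{\Sigma_1,\Sigma_2\}-\Sigma_3\ge3\cdot10^{-4}\tau$ for all $\tau$, and the third component has exponentially small posterior mass, uniformly in $\tau$.

The output is therefore $a\mathbf 1+o(1)$ in every coordinate, with $a\in[3,20]$. Its MSE is at least $10-o(1)$. At $\tau=0$, the output on the event is $3\cdot\mathbf 1$, and the MSE is $10+o(1)$. Hence $\Psi_\star(x)\to10$.

Now let $9\le x\le11$ and $\tau=1000$. Then $\Sigma_1$ and $\Sigma_2$ tend to $-99.4$ in probability. Let $Y$ be one coordinate of the denoiser input. Since $\log\cosh z\ge z^2/2-z^4/12$, the score $\Sigma_3$ concentrates at a value of at least
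$$-100+\frac{1+x}{10}-\frac{2000\,\mathbb EY^4}{12\cdot10^8}>-99.001.$$
The third component thus dominates, and the output is $10\tanh(y_i/100)+o(1)$ in each coordinate. This function differs from $y_i/10$ by at most $|y_i|^3/(3\cdot10^5)$. The estimate $Y/10$ has MSE $0.81+0.01x\le0.92$, and $\mathbb EY^6\le15\cdot12^3$. Hence $\Psi_\star(x)\le0.93+o(1)$.

For large $d$, the SE therefore maps $(0,3/2]$ into $[9,11]$ and back. It starts at $x_1\le3/2$.

**Case 3.** Put $L=\sqrt{20\beta}$ and $\tilde p\propto\frac12(\delta_1+\delta_{-1})+L^{-1}\delta_L$. Then
$$\mathsf F(y,x)=\frac{e^{-1/(2x)}\sinh(y/x)+\Lambda}{e^{-1/(2x)}\cosh(y/x)+\Lambda/L},\qquad\Lambda=e^{(Ly-L^2/2)/x}.$$
Let $x=\beta\xi$, $\rho=20/\xi$, and $y=S+\sqrt xZ$. As $\beta\to\infty$, we have $\mathsf F\to e^{\sqrt\rho Z-\rho/2}$, with the dominating bound $|\mathsf F|\le1+e^{1/(2x)}\Lambda$. The update of $\xi$ thus converges, locally uniformly, to $\xi\mapsto1+e^{20/\xi}$. This map sends $[1,3]$ into the interior of $[700,e^{21}]$, and the latter interval into the interior of $[1,3]$. For large $\beta$, the exact update does the same, and $\xi_1=1+N_0/\beta\in[1,3]$. ∎

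## Appendix E: Proof of Theorem 8

For $d=1$, let $\mu_2$ and $\mu_3$ be the second and third central moments of the posterior in (2). Differentiation gives
$$\mathsf F'=\frac{\mu_2}\tau,\qquad\mathsf F''=\frac{\mu_3}{\tau^2},\qquad\partial_\tau\mathsf F=\frac{\mu_3+2(\mathsf F-y)\mu_2}{2\tau^2}, \tag{13}$$
where primes denote derivatives in $y$.

**Part 1.** By symmetry, we may condition on $S=1$. The function $\Psi$ is continuous on $[0,\infty)\times[0,\infty]$, because $\mathsf F$ is bounded and is jointly continuous except at $(\pm3/2,0)$.

At $y=1$, the atoms $0,3,-3$ have posterior weights proportional to $1,\ q/100,\ q^5/100$, where $q=e^{-3/(2\tau)}$. For $0<\tau<\infty$, this gives $0<\mathsf F(1,\tau)\le0.03$ and $0<\mu_2\le0.18$. At both ends of the range, $\mathsf F(1,\tau)=0$. The minimizers of $\Psi(0,\tau)=(1-\mathsf F(1,\tau))^2$ therefore form a compact subset of $(0,\infty)$, and $\Psi_\star(0)<1$.

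At a minimizer, $\partial_\tau\mathsf F=0$. By (13), $\mu_3=-2m\mu_2$ with $m=\mathsf F(1,\tau)-1$. Since $\partial_x\Psi=\mathbb E[\mathsf F'^2+(\mathsf F-S)\mathsf F'']$, we obtain
$$\partial_x\Psi(0,\tau)=\frac{\mu_2(\mu_2-2m^2)}{\tau^2}<0,$$
because $2m^2>1.8$.

By continuity and compactness, there are $x_0>0$ and a neighborhood $U$ of these minimizers with two properties. First, $\partial_x\Psi<0$ on $[0,x_0]\times U$. Second, $U$ contains all minimizers of $\Psi(x,\cdot)$ for $x\le x_0$. For $0\le x<x'\le x_0$ and $\tau$ optimal at $x$, it follows that
$$\Psi_\star(x')\le\Psi(x',\tau)<\Psi(x,\tau)=\Psi_\star(x).$$

If $N_0+\beta<x_0$, iteration-wise tuning thus gives $x_t<N_0+\beta$ for all $t\ge2$. Using $\tau=\infty$ in iteration $t-1$ gives $x_t=N_0+\beta$ instead. Tuning in iteration $t$ then yields a strictly smaller $x_{t+1}$. By continuity, a large finite $\tau$ works as well.

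**Part 2.** Let $\hat x_t$ be the tuned sequence at ratio $\beta/(2d)$, and let $x_t$ follow a schedule at ratio $\beta$. Clearly $\hat x_1\le x_1$. If $\hat x_t\le x_t$, then (5) gives
$$\hat x_{t+1}\le N_0+\frac\beta{2d}\Psi_{\mathsf F_t}(\hat x_t)\le N_0+\beta\Psi_{\mathsf F_t}(x_t)=x_{t+1}.$$

**Part 3.** Fix $0<\tau<\infty$; the endpoints follow by taking limits. The function $\mathsf F$ is odd and increasing. We first show that $\mathsf F''(y)\le0$ for $y\ge0$, which is a special case of the GHS inequality [21].

Let $f$ be the posterior density and $\mu=\mathsf F(y)$. For $a>0$, we have $f(y+a)\le f(y-a)$, so $0\le\mu\le y$. Consequently, $\delta(a)=f(\mu+a)-f(\mu-a)$ is nonnegative for $a<B-\mu$ and nonpositive for $a>B-\mu$. Since $\int_0^\infty a\,\delta(a)\,\mathrm da=0$,
$$\mu_3=\int_0^\infty a\big(a^2-(B-\mu)^2\big)\delta(a)\,\mathrm da\le0.$$
By (13), the even function $\mathsf F'$ is nonincreasing in $|y|$.

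By symmetry, it suffices to condition on $S=s\ge0$. Put $Q(y)=(\mathsf F(y)-s)\mathsf F'(y)$. The derivative of the conditional MSE in $\sigma=\sqrt x$ is $2\,\mathbb E[ZQ(s+\sigma Z)]$. It is nonnegative if $Q(s+a)\ge Q(s-a)$ for all $a>0$.

We have $\mathsf F(s-a)\le\mathsf F(s)\le s$, so $Q(s-a)\le0$. This settles the case $\mathsf F(s+a)\ge s$. In the other case,
$$0<s-\mathsf F(s+a)\le s-\mathsf F(s-a)\quad\text{and}\quad0\le\mathsf F'(s+a)\le\mathsf F'(s-a),$$
which again gives $Q(s+a)\ge Q(s-a)$. Thus $\Psi(\cdot,\tau)$ is nondecreasing. The induction of part 2, with $2d$ replaced by $1$, proves optimality. ∎
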